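# Can Sparse Halfspaces Be Learned Efficiently from $n^{3/2}$ Noisy Examples?

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces over $3$-sparse vectors in $\{-1,0,1\}^n$ are a basic example of a class for which efficient agnostic learning appears to need more data than inefficient learning. Daniely, Linial and Shalev-Shwartz [DLS13] gave an efficient learner that uses $\tilde O(n^2/\epsilon^2)$ examples, proved a conditional lower bound with exponent $3/2$, and conjectured that $\tilde O(n^{3/2}/\epsilon^2)$ examples suffice. We close this gap for constant-factor agnostic learning. For every fixed $\eta>0$, we give a polynomial-time algorithm that uses $\tilde O(n^{3/2}/\epsilon^2)$ examples and has error at most $(2+\eta)\cdot\mathrm{opt}+\epsilon$. It makes no assumption on the distribution, the noise or the weights. We also show that, if sparse noisy linear equations over prime fields are hard, then no efficient learner achieves any factor below $4$ with $n^{3/2-\Omega(1)}$ examples. Under that assumption, the optimal exponent is therefore $3/2$ for every factor between $2$ and $4$. The upper bound extends to $k$-sparse vectors with $\tilde O(n^{k/2}/\epsilon^2)$ examples. The conjecture with factor $1$ remains open.

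## 1 Introduction

The VC dimension determines how many examples are needed to learn a class when computation is free. A learner that must run in polynomial time may need many more. Daniely, Linial and Shalev-Shwartz [DLS13] exhibited this phenomenon in a natural problem: agnostically learning a halfspace in $n$ dimensions when each example has only three nonzero features. An inefficient learner needs $O(n/\epsilon^2)$ examples. Their efficient learner needs $\tilde O(n^2/\epsilon^2)$. They showed that an efficient learner with $n^{3/2-\Omega(1)}$ examples would refute random 3SAT formulas at densities where this is believed to be hard. They asked to close the gap, and conjectured that $\tilde O(n^{3/2}/\epsilon^2)$ examples suffice.

In this paper we study their question for learners whose error may exceed the optimum by a constant factor. *Do $n^{3/2}$ examples suffice for such a learner, and are they still necessary?* For every factor strictly between $2$ and $4$, we show that they suffice, up to logarithmic factors. We also show that they are necessary, under an average-case hardness assumption.

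**Motivation.** A halfspace over $3$-sparse vectors is a tensor with entries $\mathrm{sign}(a_i+b_j+c_l)$. If the weights are small integers, this tensor is a short combination of rank-one tensors. Tensor completion [BM16] then suggests the exponent $3/2$. General weights, however, can have exponentially different magnitudes, and their sums can cancel at many scales. The natural decomposition then pays for every scale.

The learner of [DLS13] avoids this cost by reducing to matrices of comparisons. These are simple whatever the weights are [HKS12], but flattening a tensor into a matrix costs $n^2$ examples. We show how to use comparison matrices with only $\tilde O(n^{3/2})$ examples.

### 1.1 Overview of results

Let $\mathcal H_{n,k}$ be the class of halfspaces over $k$-sparse vectors, and let $\mathrm{opt}$ be the error of its best member. A learner is *$\alpha$-agnostic* if its error is at most $\alpha\cdot\mathrm{opt}+\epsilon$. As in [DLS13], learners may be improper.

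- For all fixed $k\ge2$ and $\alpha>2$, the class $\mathcal H_{n,k}$ has an efficient $\alpha$-agnostic learner that uses $O(n^{k/2}\log^3 n\cdot\log(3/\delta)/\epsilon^2)$ examples, where $\delta$ is the failure probability (Theorem 3.1). For $k=3$ this is the conjectured sample size in both $n$ and $\epsilon$.
- For every $\alpha<4$, efficient $\alpha$-agnostic learning of $\mathcal H_{n,3}$ is impossible with $n^{3/2-\Omega(1)}$ examples, assuming the hardness of $3$-sparse noisy linear equations over prime fields (Theorem 4.1). The reduction of [DLS13] produces instances with $\mathrm{opt}\approx1/4$, so it applies only to $\alpha<2$.

Together these determine the sample exponent for all $\alpha\in(2,4)$ (Corollary 4.2). We know of no published efficient learner for $\mathcal H_{n,3}$ that achieves any constant factor, for arbitrary weights and distributions, with $n^{2-\Omega(1)}$ examples.

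**Techniques.** We group together examples that share their third feature $l$. Two examples in a group can be compared without knowing $c_l$, since

$$a_i+b_j+c_l>a_{i'}+b_{j'}+c_l\iff a_i-a_{i'}>b_{j'}-b_j. \tag{1}$$

This rearrangement is due to Fredman [Fre76]. It shows that the comparisons in all groups are entries of a single $n^2\times n^2$ comparison matrix. A sample of size $m$ has about $m^2/n$ pairs that share a group. These outnumber the rows of the matrix once $m\gg n^{3/2}$.

Averaging comparisons gives the *rank* of an example within its group, as in the Mann–Whitney statistic [MW47]. The normalized rank, shifted by a constant, approximates the halfspace to within $1/2$ on average, wherever the threshold lies. This yields a semidefinite program whose value is small for random labels and large for labels on which some halfspace has error below $1/4$. We turn that value into a weak learner and then boost. Section 3.1 gives a fuller outline.

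**Related work: refutation and learning.** Pairing constraints that share a variable is the standard way to refute constraint satisfaction problems of odd arity [CGL07, BM16]. It also applies when the hypergraph of constraints is arbitrary [AGK21, HKM23]. Those arguments multiply the two labels, whereas our statistic is linear in the labels. Using the randomness of only one member of each pair also appears in [AGKM23]. Our regularization of row and column weights follows [HKM23].

Vadhan [Vad17] and Kothari and Livni [KL18] obtain learners from refutation algorithms by a hybrid argument, with a polynomial loss in sample size. Daskalakis and Golowich [DG24] build a weak learner from the difference of a potential at the two possible labelings of the test point, and then boost it. We use that scheme with the value of our program as the potential. To avoid a loss in sample size, we analyze it as in the random playout method of Cesa-Bianchi and Shamir [CS11]. Our boosting step combines the MadaBoost potential [DW00] with the negated-sign update of [KK09, Fel10].

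**Open questions.** We do not prove the conjecture of [DLS13] in its original form, which asks for $\alpha=1$. Our upper bound says nothing about $\alpha<2$. The factor $2$ comes from Lemma B.1, whose constant is exact, so a smaller factor needs a richer approximation of the halfspace. In the other direction, our lower bound stops at $\alpha=4$. We do not know whether some larger constant factor can be achieved efficiently with $\tilde O(n)$ examples.

### 1.2 Broader perspectives

The algorithm uses nothing about the weights except that they are added and compared. It therefore applies to any additive model over $k$ categorical features, with no margin or norm constraint. Kothari and Livni [KL18] asked whether techniques for refuting constraint satisfaction problems could lead to new agnostic learning algorithms, and our learner is an example.

## 2 Preliminaries

### 2.1 Agnostic learning

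Let $\mathcal X_{n,k}$ be the set of vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero coordinates. The class $\mathcal H_{n,k}$ consists of the maps $x\mapsto\mathrm{sign}(\langle w,x\rangle+w_0)$ on $\mathcal X_{n,k}$, with $w\in\mathbb R^n$ and $w_0\in\mathbb R$. We take $\mathrm{sign}(0)=1$. We write $\mathrm{sgn}$ for the variant with $\mathrm{sgn}(0)=0$.

For a distribution $P$ on $\mathcal X_{n,k}\times\{\pm1\}$, let

$$\mathrm{er}_P(h)=\Pr_{(x,y)\sim P}(h(x)\ne y),\qquad \mathrm{opt}_P=\min_{h\in\mathcal H_{n,k}}\mathrm{er}_P(h).$$

**Definition 2.1 (Efficient $\alpha$-agnostic learning).** An algorithm is an *$\alpha$-agnostic learner with sample complexity $m(n,\epsilon,\delta)$* if the following holds for every $P$. Given $m(n,\epsilon,\delta)$ i.i.d. examples from $P$, with probability at least $1-\delta$ it outputs $H:\mathcal X_{n,k}\to\{\pm1\}$ with

$$\mathrm{er}_P(H)\le\alpha\cdot\mathrm{opt}_P+\epsilon .$$

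It is *efficient* if both its running time and the time to evaluate $H$ are $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.

### 2.2 Splitting an example into three blocks

Fix $k\ge2$. Encode $x\in\mathcal X_{n,k}$ by listing its signed nonzero coordinates in order of index, padded with a null symbol to length $k$. This is a string over an alphabet of size $2n+1$. Split it into blocks of lengths $\lfloor k/2\rfloor$, $\lfloor k/2\rfloor$ and $k \bmod 2$. In this way we view $x$ as a triple $(i,j,l)\in[N]\times[N]\times[Q]$, where

$$N=(2n+1)^{\lfloor k/2\rfloor},\qquad Q=(2n+1)^{k\bmod 2}.$$

Note that $Q\le N$ and $N\sqrt Q=(2n+1)^{k/2}$. Every $h\in\mathcal H_{n,k}$ can be written as

$$h(x)=\mathrm{sgn}(s(x)),\qquad s(x)=a_i+b_j+c_l\neq0, \tag{2}$$

for some $a,b\in\mathbb R^N$ and $c\in\mathbb R^Q$. To ensure $s(x)\ne0$ on the finite set $\mathcal X_{n,k}$, increase $w_0$ slightly.

### 2.3 Comparison matrices

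For a real matrix $G$, we write $\gamma_2(G)\le L$ if there are vectors $u_r,v_c$ of Euclidean norm at most $\sqrt L$ with $G(r,c)=\langle u_r,v_c\rangle$. Equivalently, $G$ is the off-diagonal block of a positive semidefinite matrix whose diagonal entries are at most $L$. So this is a semidefinite constraint.

A *comparison matrix* has entries $\mathrm{sgn}(p_r-q_c)$ for real numbers $p_r,q_c$. Its $\gamma_2$ norm is at most logarithmic in its dimensions (Lemma A.1).

## 3 Learning sparse halfspaces up to a factor of two

In this section we state the upper bound and describe its main ingredient.

**Theorem 3.1 (Efficient learning from $\tilde O(n^{k/2})$ examples).** *Fix $k\ge2$. For every $\eta\in(0,1)$, there is a $(2+\eta)$-agnostic learner for $\mathcal H_{n,k}$ with sample complexity*

$$O\!\left(\frac{n^{k/2}\,\log^3(2n/\eta)\,\log(3/\delta)}{\eta^5\,\epsilon^2}\right).$$

*Its running time, and the time to evaluate its output, are $\mathrm{poly}(n,1/\eta,1/\epsilon,\log(1/\delta))$.*

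The hidden constants depend only on $k$. The proof has two steps. We first construct a weak learner that has an advantage whenever $\mathrm{opt}_P$ is noticeably below $1/4$. We then boost it. The second step uses known ideas and is carried out in Appendices C and D.

### 3.1 An efficient weak learner

**Definition 3.1 (Weak learner).** A randomized algorithm is an *$m$-sample weak learner with slack $\gamma$* if, for every $P$, given $m$ i.i.d. examples from $P$ it outputs $g:\mathcal X_{n,k}\to[-1,1]$ with

$$\mathbb E\ \mathbb E_{(x,y)\sim P}[y\,g(x)]\ \ge\ \frac14-\gamma-\mathrm{opt}_P .$$

The outer expectation is over the sample and the algorithm's randomness.

**Theorem 3.2 (Weak learning guarantee).** *For every $\gamma\in(0,1/16]$, `WeakRank` (Algorithm 1) is an $m$-sample weak learner with slack $\gamma$, where*

$$m=O\big(n^{k/2}\log^3(n/\gamma)/\gamma^3\big).$$

*Its output can be constructed and evaluated in time $\mathrm{poly}(n,1/\gamma)$.*

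The algorithm uses the parameters

$$\beta=\frac\gamma3,\quad L=\Big\lceil\log_2\frac{2N^2}\beta\Big\rceil,\quad \Delta=\Big\lceil\frac{6L^3}{\beta^2}\Big\rceil,\quad d=\Big\lceil\frac{2L^3N}{\beta^2\sqrt Q}\Big\rceil,\quad m=\Big\lceil\frac{Qd}\beta\Big\rceil. \tag{3}$$

**Partitioning the sample.** Let $X=(x_1,\dots,x_m)$ be a sequence of unlabeled points, with $x_e=(i_e,j_e,l_e)$. Repetitions are allowed. We partition $[m]$ as follows, making every choice by a fixed rule.

1. While some $\Delta$ unassigned indices have the same pair $(i_e,l_e)$, or the same pair $(j_e,l_e)$, make them a *bundle*. The *free coordinate* $o_e$ of a member $e$ is $(2,j_e)$ in the first case and $(1,i_e)$ in the second.
2. While some $d$ unassigned indices have the same $l_e$, make them a *group*.
3. Call the remaining indices *leftovers*. There are at most $Qd\le\beta m$ of them.

**The potential.** Consider a choice of the following objects:

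- a matrix $G$ with rows and columns indexed by $[N]^2$;
- a matrix $G'$ with rows indexed by the bundles and columns indexed by $\{1,2\}\times[N]$;
- a number $\theta_J\in[-1,1]$ for each group $J$.

Call the choice *admissible* if both matrices have entries in $[-1,1]$ and $\gamma_2$ norm at most $L$. An admissible choice defines a vector $f\in\mathbb R^m$ by

$$f_e=\begin{cases}\displaystyle \theta_J+\frac1d\sum_{e'\in J}G\big((i_e,i_{e'}),(j_e,j_{e'})\big)& e\text{ in a group }J,\\[2mm] G'(B,o_e)& e\text{ in a bundle }B,\\ 0& e\text{ a leftover.}\end{cases} \tag{4}$$

Let $\mathcal K_X\subseteq[-2,2]^m$ be the set of all such vectors, and define

$$\Phi_X(y)=\max_{f\in\mathcal K_X}\langle y,f\rangle\qquad\text{for }y\in\{\pm1\}^m .$$

This is the value of a bounded, strictly feasible semidefinite program of polynomial size. It can be computed deterministically to additive error $\beta$ in polynomial time [GLS88].

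---

**Algorithm 1: `WeakRank`**

**Input:** examples $(x_1,y_1),\dots,(x_m,y_m)$ and slack $\gamma$.

1. Draw $p\in[m]$ and $\sigma\in\{\pm1\}^m$ uniformly at random.
2. Set $\xi^\pm\gets(y_1,\dots,y_{p-1},\pm1,\sigma_{p+1},\dots,\sigma_m)$.
3. **Return** the function $g$ that acts on a point $x$ as follows.
   - Set $X\gets(x_1,\dots,x_{p-1},x,x_{p+1},\dots,x_m)$.
   - Compute numbers $\hat\Phi^\pm$ with $|\hat\Phi^\pm-\Phi_X(\xi^\pm)|\le\beta$.
   - Output $(\hat\Phi^+-\hat\Phi^-)/4$, clipped to $[-1,1]$.

---

**Analyzing `WeakRank`.** The analysis rests on two properties of the potential, both of which hold for every $X$.

First, $\mathcal K_X$ contains a coarse approximation of every halfspace $h$. On a bundle only one block varies, so $h$ is given exactly by a comparison matrix $G'$. On a group, (1) lets us choose $G$ so that the average in (4) is the centered rank of $s(x_e)$. Take $\theta_J$ to be the mean of $h$ on the group. Then $h-f$, as a function of the rank, is a sawtooth with its jump at the threshold. Moving the threshold only shifts the sawtooth cyclically, and its average absolute value is at most $1/2$. Lemma B.2 deduces that, for all $y$ and $h$,

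$$\Phi_X(y)\ \ge\ \sum_{e=1}^m y_e\,h(x_e)-\Big(\frac12+\beta\Big)m. \tag{5}$$

Second, $\mathcal K_X$ cannot fit random labels. The contribution of $G$ to $\langle\sigma,f\rangle$ is the inner product of $G$ with a sum of independent random matrices. Because bundles were removed first, no value of $i_e$ or $j_e$ occurs $\Delta$ times in a group. Each of these matrices is therefore spread over many rows and columns. Matrix concentration then gives (Lemma B.3)

$$\mathbb E_\sigma\,\Phi_X(\sigma)\le3\beta m. \tag{6}$$

Finally, walk from $\sigma$ to the true labels $y$, changing one coordinate at a time. By (5) and (6), the potential increases by about $(1/2-2\,\mathrm{opt}_P)\,m$ or more in expectation. The expected increase at step $p$ is twice the correlation of the algorithm's prediction with $y_p$. Averaging over $p$ gives Theorem 3.2. Appendix B contains the full proof.

## 4 A matching lower bound

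We next show that the exponent in Theorem 3.1 is optimal for $k=3$. Let $q$ be a prime. A *random $3$-sparse equation* in $n$ variables over $\mathbb F_q$ has uniformly random distinct indices $i_1,i_2,i_3\in[n]$, independent uniform coefficients $c_1,c_2,c_3\in\mathbb F_q\setminus\{0\}$, and a right-hand side $b\in\mathbb F_q$. We consider systems of independently drawn equations of two kinds.

- In a *null* system, each $b$ is uniform.
- In a *planted* system with noise $\nu$, one secret $z\in\mathbb F_q^n$ is first drawn uniformly. Each $b$ equals $\sum_{t=1}^3c_tz_{i_t}$ with probability $1-\nu$, and is uniform otherwise.

**Assumption $\mathsf A_q$.** For all constants $\nu,\tau\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes planted from null systems of $\lceil n^{3/2-\tau}\rceil$ equations with advantage at least $1/2$ for all large $n$.

For $q=2$ this is the noisy 3XOR assumption, which originates in [Fei02, Ale03]. Over larger fields it is a form of the sparse LPN assumption; see, for example, [DIJL23]. Sum-of-squares lower bounds for the corresponding refutation problems [KMOW17] give evidence for it.

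**Theorem 4.1 (Lower bound).** *Let $q$ be an odd prime, suppose $\mathsf A_q$ holds, and let $1\le\alpha<4q^2/(q+1)^2$. There is a constant $\epsilon>0$ such that, for every $\tau>0$, no efficient $\alpha$-agnostic learner for $\mathcal H_{n,3}$ has $m(n,\epsilon,1/10)=O(n^{3/2-\tau})$.*

The proof, in Appendix E, keeps the equations with $b\in\{0,-1\}$ and uses $b$ as the label. If field elements are represented by integers centered at $0$, then a sum of three of them avoids wrapping around with probability about $3/4$. A threshold at $-1/2$ therefore predicts the label with error about $1/8$.

Since $4q^2/(q+1)^2\to4$ as $q\to\infty$, Theorems 3.1 and 4.1 give the following.

**Corollary 4.2.** *Suppose $\mathsf A_q$ holds for infinitely many primes $q$, and fix $\alpha\in(2,4)$. For every sufficiently small constant $\epsilon>0$, and $\delta=1/10$, efficient $\alpha$-agnostic learning of $\mathcal H_{n,3}$ is possible with $O(n^{3/2}\log^3n)$ examples. It is impossible with $O(n^{3/2-\tau})$ examples for any $\tau>0$. For $\alpha\in(2,9/4)$, Assumption $\mathsf A_3$ alone suffices.*

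## References

[AGK21] J. Abascal, V. Guruswami, P. K. Kothari. Strongly refuting all semi-random Boolean CSPs. *SODA*, 2021.

[AGKM23] O. Alrabiah, V. Guruswami, P. K. Kothari, P. Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. *STOC*, 2023.

[Ale03] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[BM16] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[CGL07] A. Coja-Oghlan, A. Goerdt, A. Lanka. Strong refutation heuristics for random $k$-SAT. *Combinatorics, Probability and Computing*, 2007.

[CS11] N. Cesa-Bianchi, O. Shamir. Efficient online learning via randomized rounding. *NIPS*, 2011.

[DG24] C. Daskalakis, N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? *COLT*, 2024.

[DIJL23] Q. Dao, Y. Ishai, A. Jain, H. Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. *CRYPTO*, 2023.

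[DLS13] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

[DW00] C. Domingo, O. Watanabe. MadaBoost: a modification of AdaBoost. *COLT*, 2000.

[Fei02] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

[Fel10] V. Feldman. Distribution-specific agnostic boosting. *Innovations in Computer Science*, 2010.

[Fre76] M. L. Fredman. New bounds on the complexity of the shortest path problem. *SIAM Journal on Computing*, 1976.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[HKM23] J.-T. Hsieh, P. K. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. *SODA*, 2023.

[HKS12] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

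[KK09] A. T. Kalai, V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

[KL18] P. K. Kothari, R. Livni. Agnostic learning by refuting. *ITCS*, 2018. arXiv:1709.03871.

[KMOW17] P. K. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[MW47] H. B. Mann, D. R. Whitney. On a test of whether one of two random variables is stochastically larger than the other. *Annals of Mathematical Statistics*, 1947.

[Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[Vad17] S. Vadhan. On learning vs. refutation. *COLT*, 2017.

## A Helpful lemmas

The first lemma is a standard dyadic decomposition; [HKS12] use a version of it for learning.

**Lemma A.1.** *If $G$ is an $R\times C$ comparison matrix and $R+C\le2^L$, then $\gamma_2(G)\le L$.*

*Proof.* Write $G(r,c)=\mathrm{sgn}(p_r-q_c)$. Replace each number by its rank among the distinct values that occur. We may then assume that $p_r$ and $q_c$ are $L$-bit integers. Write $p^t$ for the $t$-th most significant bit of $p$, and $p^{<t}$ for the bits before it. Then

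$$\mathrm{sgn}(p-q)=\sum_{t=1}^L(2p^t-1)\cdot\mathbf 1\{p^{<t}=q^{<t},\ p^t=1-q^t\}.$$

Take orthonormal vectors $\mathbf e_{(t,\pi,b)}$ indexed by a position, a prefix and a bit. The right-hand side is the inner product of

$$\sum_{t=1}^L(2p^t-1)\,\mathbf e_{(t,p^{<t},p^t)}\qquad\text{and}\qquad\sum_{t=1}^L\mathbf e_{(t,q^{<t},1-q^t)}.$$

Both vectors have norm $\sqrt L$. ∎

Below, $\|\cdot\|$ is the spectral norm and the $\sigma_e$ are independent uniform signs.

**Lemma A.2 (Matrix Rademacher series; Theorem 4.1.1 of [Tro15]).** *For fixed $R\times C$ matrices $Z_e$,*

$$\mathbb E\Big\|\sum_e\sigma_eZ_e\Big\|\le\sqrt{2v\ln(R+C)},\qquad v=\max\Big\{\Big\|\sum_eZ_eZ_e^\top\Big\|,\Big\|\sum_eZ_e^\top Z_e\Big\|\Big\}.$$

**Lemma A.3.** *Let $(A_e)$ be at most $m$ nonnegative $R\times C$ matrices, where $R,C\le D$ and $R+C\le2^L$. Suppose that the entries of each $A_e$ sum to $1$, and that each of its row sums and column sums is at most $\rho$. Then*

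$$\mathbb E\sup_{\gamma_2(G)\le L}\ \sum_e\sigma_e\langle A_e,G\rangle\le\sqrt{6L^3m\rho D}.$$

*Proof.* Let $S_e$ and $S'_e$ be the diagonal matrices of row sums and column sums of $A_e$. Define

$$\Lambda=\sum_eS_e+\frac mR I,\qquad \Lambda'=\sum_eS'_e+\frac mC I,\qquad Z_e=\Lambda^{-1/2}A_e\Lambda'^{-1/2}.$$

Both $\Lambda$ and $\Lambda'$ have trace at most $2m$, and both are at least $(m/D)I$.

If $\gamma_2(G)\le L$, write $G=UV^\top$, where the rows of $U$ and $V$ have squared norm at most $L$. Then

$$\sum_e\sigma_e\langle A_e,G\rangle=\Big\langle\sum_e\sigma_eZ_e,\ (\Lambda^{1/2}U)(\Lambda'^{1/2}V)^\top\Big\rangle\le\Big\|\sum_e\sigma_eZ_e\Big\|\cdot\|\Lambda^{1/2}U\|_F\,\|\Lambda'^{1/2}V\|_F .$$

The product of the two Frobenius norms is at most $2mL$.

For any $u\in\mathbb R^R$, the Cauchy–Schwarz inequality gives

$$\|A_e^\top u\|_2^2=\sum_c\Big(\sum_rA_e(r,c)u_r\Big)^2\le\rho\sum_{r,c}A_e(r,c)u_r^2 .$$

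Thus $A_eA_e^\top\preceq\rho S_e$, and

$$\sum_eZ_eZ_e^\top\preceq\frac Dm\,\Lambda^{-1/2}\Big(\rho\sum_eS_e\Big)\Lambda^{-1/2}\preceq\frac{\rho D}mI .$$

By symmetry, the same bound holds for $\sum_eZ_e^\top Z_e$. By Lemma A.2, the expected supremum is at most

$$2mL\sqrt{\frac{2\rho D\,L\ln2}m}=\sqrt{(8\ln2)\,L^3m\rho D}\le\sqrt{6L^3m\rho D}.\qquad∎$$

## B Proof of Theorem 3.2

### B.1 Properties of the potential

We first show that shifted ranks approximate signs.

**Lemma B.1.** *Let $s_1,\dots,s_d$ be nonzero real numbers, and define*

$$\theta=\frac1d\sum_{e=1}^d\mathrm{sgn}(s_e),\qquad f_e=\theta+\frac1d\sum_{e'=1}^d\mathrm{sgn}(s_e-s_{e'}).$$

*Then $\sum_{e=1}^d|\mathrm{sgn}(s_e)-f_e|\le d/2$.*

*Proof.* Suppose first that the numbers are distinct. Let $d_+$ of them be positive and $d_-$ negative, so that $d\theta=d_+-d_-$.

If $s_e$ is the $v$-th smallest positive number, then

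$$df_e=(d_+-d_-)+(d_-+v-1)-(d_+-v)=2v-1,$$

so $\mathrm{sgn}(s_e)-f_e=1-(2v-1)/d$.

If $s_e$ is the $v$-th smallest negative number, then

$$df_e=(d_+-d_-)+(v-1)-(d-v)=2(d_++v)-1-2d,$$

so $\mathrm{sgn}(s_e)-f_e=1-(2(d_++v)-1)/d$.

The $d$ residuals are therefore exactly the numbers $1-(2u-1)/d$ for $u\in[d]$. Their absolute values sum to $\lfloor d^2/2\rfloor/d\le d/2$.

If there are ties, perturb the numbers by i.i.d. continuous noise that is small enough to preserve all signs and all strict inequalities. Each tied comparison becomes a uniform sign, so $f_e$ is the expectation of its perturbed version. The claim follows from Jensen's inequality. ∎

**Lemma B.2.** *Inequality (5) holds for all $X$, all $y\in\{\pm1\}^m$ and all $h\in\mathcal H_{n,k}$.*

*Proof.* The parameters (3) satisfy $6L^3/\beta^2\le\Delta\le7L^3/\beta^2$ and $2L^3N\sqrt Q/\beta^3\le m\le6L^3N\sqrt Q/\beta^3$. Since $\beta\le1/48$, it follows that

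$$2N\le\frac m\Delta\le\frac{N^2}\beta,\qquad dm\ge\frac{Qd^2}\beta\ge\frac{4L^6N^2}{\beta^5}. \tag{7}$$

There are at most $m/\Delta$ bundles. So for each of $G$ and $G'$, the number of rows plus the number of columns is at most $2N^2/\beta\le2^L$.

Write $h$ as in (2), and set

$$G\big((i,i'),(j,j')\big)=\mathrm{sgn}\big((a_i-a_{i'})-(b_{j'}-b_j)\big),\qquad \theta_J=\frac1d\sum_{e\in J}h(x_e).$$

For a bundle $B$, let $p_B=a_i+c_l$ if it was formed from the pair $(i,l)$, and let $p_B=b_j+c_l$ if it was formed from $(j,l)$. Put $q_{(1,i)}=-a_i$ and $q_{(2,j)}=-b_j$, and set $G'(B,o)=\mathrm{sgn}(p_B-q_o)$. Both $G$ and $G'$ are comparison matrices, so this choice is admissible by Lemma A.1. Let $f\in\mathcal K_X$ be the resulting vector.

On bundles, $f_e=h(x_e)$. If $e$ and $e'$ lie in the same group, then $l_e=l_{e'}$, and hence

$$G\big((i_e,i_{e'}),(j_e,j_{e'})\big)=\mathrm{sgn}\big(s(x_e)-s(x_{e'})\big).$$

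By Lemma B.1, each group contributes at most $d/2$ to $\sum_e|h(x_e)-f_e|$. The leftovers contribute at most $\beta m$. Therefore

$$\Phi_X(y)\ge\langle y,f\rangle\ge\sum_ey_eh(x_e)-\sum_e|h(x_e)-f_e|\ge\sum_ey_eh(x_e)-\frac m2-\beta m.\qquad∎$$

**Lemma B.3.** *Inequality (6) holds for all $X$.*

*Proof.* We bound separately the contributions of $(\theta_J)$, $G'$ and $G$ to $\mathbb E\,\Phi_X(\sigma)$.

*The constants.* These contribute

$$\sum_J\mathbb E\Big|\sum_{e\in J}\sigma_e\Big|\le\frac md\sqrt d\le\beta m,$$

since $d\ge1/\beta^2$.

*The bundles.* For $e$ in a bundle $B$, let $A_e$ have a single entry $1$, at position $(B,o_e)$. By (7), Lemma A.3 applies with $\rho=1$ and $D=m/\Delta$. The contribution of $G'$ is thus at most $m\sqrt{6L^3/\Delta}\le\beta m$.

*The groups.* For $e$ in a group $J$, let

$$A_e=\frac1d\sum_{e'\in J}\mathbf e_{(i_e,i_{e'})}\,\mathbf e_{(j_e,j_{e'})}^\top ,$$

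so that $f_e=\theta_J+\langle A_e,G\rangle$. The entries of $A_e$ sum to $1$.

All members of $J$ have the same third block, and all were unassigned when step 1 of the partition ended. Hence fewer than $\Delta$ of them share any value of $i_{e'}$, and fewer than $\Delta$ share any value of $j_{e'}$. So every row sum and column sum of $A_e$ is at most $\Delta/d$.

Apply Lemma A.3 with $\rho=\Delta/d$ and $D=N^2$. By (7), the contribution of $G$ is at most

$$m\sqrt{\frac{6L^3\Delta N^2}{dm}}\le m\sqrt{\frac{42}4\,\beta^3}\le\beta m .$$

Adding the three bounds proves the lemma. ∎

### B.2 From the potential to predictions

*Proof of Theorem 3.2.* The bound on $m$ follows from (3) and $N\sqrt Q=(2n+1)^{k/2}$. Evaluating $g$ takes one partition and two semidefinite programs, so it takes polynomial time.

The function $g$ does not depend on the example $(x_p,y_p)$. Given $p$, we may therefore use that example as the test example. With this choice, $X=(x_1,\dots,x_m)$ for every $p$. Let

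$$g_p^\star=\frac{\Phi_X(\xi^+)-\Phi_X(\xi^-)}4 .$$

The vectors $\xi^\pm$ differ by $2$ in one coordinate, and $\mathcal K_X\subseteq[-2,2]^m$. So $|g_p^\star|\le1$, and hence $|g(x_p)-g_p^\star|\le\beta$.

Let $\zeta^p=(y_1,\dots,y_p,\sigma_{p+1},\dots,\sigma_m)$, so that $\zeta^0=\sigma$ and $\zeta^m=y$. Averaging over $\sigma_p$ alone gives

$$\mathbb E_{\sigma_p}\big[\Phi_X(\zeta^p)-\Phi_X(\zeta^{p-1})\big]=y_p\cdot\frac{\Phi_X(\xi^+)-\Phi_X(\xi^-)}2=2y_p\,g_p^\star .$$

Take expectations and average over $p$. The left-hand side telescopes, so

$$\mathbb E[y_p\,g_p^\star]=\frac{\mathbb E\,\Phi_X(y)-\mathbb E\,\Phi_X(\sigma)}{2m}.$$

Let $h$ attain $\mathrm{opt}_P$, so that $\mathbb E[y_eh(x_e)]=1-2\,\mathrm{opt}_P$ for each $e$. By Lemmas B.2 and B.3,

$$\mathbb E[y_p\,g(x_p)]\ge\frac{(1-2\,\mathrm{opt}_P)-(1/2+\beta)-3\beta}2-\beta=\frac14-\mathrm{opt}_P-3\beta .$$

Since $3\beta=\gamma$, this is the required guarantee. ∎

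## C Boosting

In this section we turn a weak learner with slack $\gamma$ into a learner with expected error about $2\,\mathrm{opt}_P$. We give the full argument because our weak learner has a guarantee only in expectation, and because we need the exact constant. Define

$$\varphi(z)=\begin{cases}1-z&z\le0,\\ e^{-z}&z>0,\end{cases}\qquad w(z)=-\varphi'(z)=\min\{1,e^{-z}\}.$$

---

**Algorithm 2: `Boost`**

**Input:** examples from $P$, an $m$-sample weak learner with slack $\gamma\le1/16$, and $\epsilon_0\in(0,1)$.

1. Set $F_1\gets0$, $\kappa\gets1/4-2\gamma$ and $T\gets\lceil1/(\gamma\epsilon_0)\rceil$.
2. For $t=1,\dots,T$:
   - Set $H_t\gets\mathrm{sign}(F_t)$ and $w_t(x,y)\gets w(yF_t(x))$.
   - Draw fresh examples, keeping each with probability $(w_t(x,y)+\epsilon_0)/2$, until $m$ are kept.
   - Run the weak learner on the kept examples to obtain $g_t$.
   - Set $F_{t+1}\gets F_t+\gamma\,(g_t-\kappa H_t)$.
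3. **Return** $H_t$ for a uniformly random $t\in[T]$.

---

**Lemma C.1.** *The output $H$ of `Boost` satisfies $\mathbb E[\mathrm{er}_P(H)]\le(2+32\gamma)\,\mathrm{opt}_P+12\epsilon_0$.*

*Proof.* Write $\Psi_t=\mathbb E_P[\varphi(yF_t(x))]$ and $\mu_t=\mathbb E_P[w_t]$.

The function $\varphi'$ is Lipschitz, and $\varphi''\le w$ almost everywhere. Also $w(z+u)\le e^{|u|}w(z)$. For $|u|\le5\gamma/4<1/10$, Taylor's theorem therefore gives

$$\varphi(z+u)\le\varphi(z)-w(z)u+\tfrac12e^{1/10}w(z)u^2\le\varphi(z)-w(z)u+\gamma^2w(z).$$

Each update changes $F_t$ by at most $5\gamma/4$ at every point. Hence

$$\frac{\Psi_t-\Psi_{t+1}}\gamma\ \ge\ \mathbb E_P[w_t\,y\,g_t]-\kappa\,\mathbb E_P[w_t\,y\,H_t]-\gamma\mu_t . \tag{8}$$

If $H_t(x)\ne y$, then $yF_t(x)\le0$, and so $w_t(x,y)=1$. Thus

$$\mathbb E_P[w_t\,y\,H_t]=\mu_t-2\,\mathrm{er}_P(H_t). \tag{9}$$

Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ rounds. The examples kept in round $t$ are i.i.d. from the distribution $P_t$ with density $(w_t+\epsilon_0)/(\mu_t+\epsilon_0)$ relative to $P$. Since $w_t\le1$,

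$$(\mu_t+\epsilon_0)\,\mathrm{opt}_{P_t}\le\mathrm{opt}_P+\epsilon_0 .$$

Apply the weak learning guarantee to $P_t$ and multiply by $\mu_t+\epsilon_0$. This gives

$$\mathbb E_t\,\mathbb E_P[(w_t+\epsilon_0)\,y\,g_t]\ge\mu_t\Big(\frac14-\gamma\Big)-\mathrm{opt}_P-\epsilon_0 .$$

Because $|g_t|\le1$, it follows that

$$\mathbb E_t\,\mathbb E_P[w_t\,y\,g_t]\ge\mu_t\Big(\frac14-\gamma\Big)-\mathrm{opt}_P-2\epsilon_0 . \tag{10}$$

Substitute (9) and (10) into (8). The coefficient of $\mu_t$ is $1/4-\gamma-\kappa-\gamma=0$, so

$$\frac{\Psi_t-\mathbb E_t\Psi_{t+1}}\gamma\ \ge\ 2\kappa\,\mathrm{er}_P(H_t)-\mathrm{opt}_P-2\epsilon_0 .$$

Take expectations and average over $t\in[T]$. Since $\Psi_1=1$, $\Psi_{T+1}\ge0$ and $1/(\gamma T)\le\epsilon_0$, we obtain

$$2\kappa\,\mathbb E[\mathrm{er}_P(H)]\le\mathrm{opt}_P+3\epsilon_0 .$$

Finally, $1/(2\kappa)=2/(1-8\gamma)\le2+32\gamma\le4$ for $\gamma\le1/16$. ∎

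## D Proof of Theorem 3.1

Set $\gamma=\eta/36$, $\epsilon_0=\epsilon/26$ and $R=\lceil(2/\gamma)\ln(3/\delta)\rceil$. Run `Boost` independently $R$ times, using `WeakRank` as the weak learner. Among the $R$ outputs, return the one with the smallest error on a fresh validation sample of size $\lceil8\ln(6R/\delta)/\epsilon^2\rceil$.

**Error.** Let $E=(2+32\gamma)\,\mathrm{opt}_P+12\epsilon_0$. By Theorem 3.2, Lemma C.1 and Markov's inequality, each run has error at most $(1+\gamma)E$ with probability at least $\gamma/(1+\gamma)\ge\gamma/2$. Moreover,

$$(1+\gamma)E\le(2+36\gamma)\,\mathrm{opt}_P+13\epsilon_0=(2+\eta)\,\mathrm{opt}_P+\epsilon/2 .$$

So with probability at least $1-\delta/3$, some run meets this bound. By Hoeffding's inequality, with probability at least $1-\delta/3$ all validation errors are within $\epsilon/4$ of the true errors. When both events hold, the returned hypothesis has error at most $(2+\eta)\,\mathrm{opt}_P+\epsilon$.

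**Sample complexity.** The runs keep $M=RTm$ examples in total. Conditional on the past, each fresh example is kept with probability at least $\epsilon_0/2$. By a Chernoff bound, $\lceil8M/\epsilon_0\rceil$ draws fail to suffice with probability at most $e^{-M}\le\delta/3$. In that event we stop and return a constant hypothesis. The total failure probability is at most $\delta$. The number of examples used, including the validation sample, is

$$O\!\left(\frac{RTm}{\epsilon}\right)=O\!\left(\frac{\log(3/\delta)}\eta\cdot\frac1{\eta\epsilon}\cdot\frac{n^{k/2}\log^3(2n/\eta)}{\eta^3}\cdot\frac1\epsilon\right),$$

as claimed.

**Running time.** To evaluate $F_t(x)$, we compute $g_1(x),\dots,g_{t-1}(x)$ and then follow the update rule. Each $g_s$ is evaluated from its own stored sample, without calling any earlier hypothesis. One evaluation therefore needs at most $2T$ semidefinite programs of polynomial size. The algorithm makes polynomially many evaluations. ∎

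## E Proof of Theorem 4.1

Write $q=2r+1$ and $\rho_q=(q+1)^2/(8q^2)$. The condition on $\alpha$ says that $\alpha\rho_q<1/2$. Choose constants $\nu,\epsilon>0$ with

$$\alpha(\rho_q+2\nu)+\epsilon\le\tfrac12-2\epsilon .$$

Suppose there is an efficient $\alpha$-agnostic learner with $m(n,\epsilon,1/10)=O(n^{3/2-\tau})$. We may assume $\tau<1$. We use it to distinguish planted from null systems of $\lceil n^{3/2-\tau/2}\rceil$ equations.

**The reduction.** Use $n'=(q-1)n$ features, indexed by pairs $(i,c)\in[n]\times(\mathbb F_q\setminus\{0\})$. Discard every equation with $b\notin\{0,-1\}$. Turn each remaining equation into the example

$$x=\mathbf e_{(i_1,c_1)}+\mathbf e_{(i_2,c_2)}+\mathbf e_{(i_3,c_3)}\in\mathcal X_{n',3},\qquad y=\begin{cases}+1&b=0,\\-1&b=-1.\end{cases}$$

Run the learner on $m(n',\epsilon,1/10)$ of these examples, and test its output on $n$ further ones. Answer "planted" if the test error is at most $1/2-\epsilon$. Answer "null" otherwise, or if there are too few examples.

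**Null systems.** Each equation is kept with probability $2/q$. The labels are uniform and independent of the points. So every hypothesis has error exactly $1/2$, and the reduction answers "planted" with probability $o(1)$.

**Planted systems.** With probability $1-o(1)$, the fraction of zero coordinates of $z$ is $1/q+o(1)$. Fix such a $z$. The examples are then i.i.d. from a distribution $P_z$.

Let $w_{(i,c)}\in\{-r,\dots,r\}$ be the integer congruent to $cz_i$ modulo $q$, and let

$$h(x)=\mathrm{sign}\big(\langle w,x\rangle+\tfrac12\big).$$

For a random equation, put $u_t=w_{(i_t,c_t)}$. If $z_i\ne0$, then $cz_i$ is uniform on the nonzero field elements. Hence $(u_1,u_2,u_3)$ is within total variation distance $o(1)$ of the uniform distribution on $\{-r,\dots,r\}^3$. In particular, each equation is kept with probability $2/q+o(1)$. So with probability $1-o(1)$ there are enough examples.

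Consider a noiseless equation that is kept, and let $U=u_1+u_2+u_3\in[-3r,3r]$. If $y=+1$, then $U\in\{-q,0,q\}$. If $y=-1$, then $U\in\{-q-1,-1,q-1\}$. Thus $h$ errs exactly when $U=-q$ or $U=q-1$. We count the triples in each case.

- $U=-q$ means that the nonnegative integers $u_t+r$ sum to $r-1$. There are $\binom{r+1}2$ such triples.
- $U=q-1$ means that the nonnegative integers $r-u_t$ sum to $r$. There are $\binom{r+2}2$ such triples.

The total is $(r+1)^2=(q+1)^2/4$. An equation is both noisy and kept with probability $2\nu/q$. For large $n$, therefore,

$$\mathrm{opt}_{P_z}\le\mathrm{er}_{P_z}(h)\le\frac{(q+1)^2/(4q^3)+2\nu/q+o(1)}{2/q+o(1)}\le\rho_q+2\nu .$$

With probability at least $9/10$, the learner's output has error at most $1/2-2\epsilon$. So the reduction answers "planted" with probability at least $9/10-o(1)$.

The reduction runs in polynomial time and has advantage at least $9/10-o(1)$. This contradicts $\mathsf A_q$. ∎
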